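# Learning to shape a fluctuating edge with a vanishingly weak uniform field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform field that is weak compared with thermal noise has little effect on a few-particle cluster, and Reinforcement Learning recovers only a small part of that effect. We prove that a long edge behaves very differently. We consider Arrhenius diffusion along a periodic solid-on-solid edge of $L$ columns at any fixed temperature. An agent observes the edge without delay and chooses the direction of a uniform force $F$. As $L\to\infty$, each smooth, area-preserving evolution of the macroscopic shape has an explicit critical value of $L^{3/2}Fd/k_BT$, where $d$ is the lattice constant. Above this value a simple policy produces the evolution, and below it no policy does. Any fixed nonzero force therefore brings an equilibrium edge close to any smooth non-flat shape in polynomial time, whereas exponential time is needed without feedback. An agent that knows the form of the rates, but none of their parameters, attains the same threshold within a single run.

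---

Can one macroscopic field give an arbitrary shape to a nano-scale object? Boccardo and Pierre-Louis posed this question as a Markov Decision Process for clusters that evolve by edge diffusion, and solved it numerically for up to twelve particles [1]. They found that electromigration forces are too weak at such sizes. They then showed that learning makes matters worse [2]. When $Fd\ll k_BT$, the optimal gain is of first order in $Fd/k_BT$, while the gain found by standard Reinforcement Learning (RL) is of second order. The number of states grows exponentially, so these methods cannot tell what happens to larger objects.

Other work on global inputs is not encouraging. In a ratchet of $N$ particles, greedy feedback gives a current that vanishes as $N^{-1/2}$ [3]. Swarms driven by a common force have been steered with the help of walls and obstacles [4]. Macroscopic equations for edge diffusion were derived on physical grounds in Refs. [5,6], and proved for continuous heights in Refs. [7,8]. Reference [8] includes electromigration, but with a field that does not react to the edge.

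Here we solve the large-scale control problem for the solid-on-solid version of the model of Refs. [1,2], that is, for a periodic edge without overhangs. Apart from a borderline case, we determine exactly which smooth evolutions of the shape a policy can produce. Feedback uses thermal fluctuations to convert the uniform field into a mass current with an arbitrary spatial profile. The force needed decreases as $L^{-3/2}$, and having to learn the parameters does not raise it.

***Edge model.*** The state is a list of integer heights $h_i$, $i\in\mathbb Z/L\mathbb Z$, with $\sum_i h_i=0$. The slopes are $z_i=h_{i+1}-h_i$. The top particle of column $i$ has $n_i=1+\mathbb 1\{z_{i-1}\le0\}+\mathbb 1\{z_i\ge0\}$ bonds. It hops to column $i\pm1$ at rate

$$\nu\exp[-(n_iJ\mp aFd/2)/k_BT],\tag{1}$$

where $J>0$ is the bond energy and $a\in\{-1,0,1\}$ is the action.

We fix $K=J/2k_BT$, and set $r_i=e^{2K(2-n_i)}$ and $\theta=\tanh(Fd/2k_BT)$. Time is measured in units of $t_0=e^{4K}/[\nu\cosh(Fd/2k_BT)]$. For $a=\pm1$ the rates are then $r_i(1\pm a\theta)$. The agent thus biases the direction of the next hop, but has no influence on which particle hops.

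The force is bounded and may depend on $L$. We assume that

$$\kappa=\lim_{L\to\infty}L^{3/2}\,|F|d/k_BT\in[0,\infty]\tag{2}$$

exists. A fixed nonzero force corresponds to $\kappa=\infty$. The equilibrium distribution $\mu(h)\propto\exp(-K\sum_i|z_i|)$ is invariant under each action, so a field applied without feedback cannot change it.

***Policies and target trajectories.*** A policy may be randomized and may use the whole past. The macroscopic shape is $u^L(\tau,x)=h_{\lfloor Lx\rfloor}(L^4\tau)/L$. A *target trajectory* is a smooth function $u(\tau,x)$ on $[0,\tau_f]\times\mathbb R/\mathbb Z$ with $\int u\,dx=0$.

Take initial states with $\|u^L(0)-u(0)\|_1\to0$. A sequence of policies *realizes* $u$ if

$$\sup_{\tau\le\tau_f}\|u^L-u\|_{-1}+\int_0^{\tau_f}\|u^L-u\|_1\,d\tau\to0\quad\text{in probability}.\tag{3}$$

Here $\|\cdot\|_1$ measures the misplaced area, and $\|f\|_{-1}$ is the $L^2$ norm of the zero-mean primitive of $f$.

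For $|\lambda|<K$, define

$$m(\lambda)=\frac{\sinh\lambda}{\cosh K-\cosh\lambda},\qquad\sigma^2(\lambda)=4\sinh K\,(\cosh K-\cosh\lambda).\tag{4}$$

Let $\lambda(\tau,x)$ solve $m(\lambda)=\partial_xu$. The current $j$ that the agent must supply is defined by

$$\partial_\tau u=-\partial_x^3\lambda-\partial_xj.\tag{5}$$

For $j=0$ this is the relaxation law of Refs. [5,6]. Equation (5) fixes $j$ up to a function of $\tau$, which we choose to minimize $s(\tau)$ in

$$s(\tau)^2=\int_0^1\frac{j^2}{\sigma^2(\lambda)}\,dx,\qquad\kappa_c[u]=\sqrt{\pi/2}\,\max_\tau s(\tau).\tag{6}$$

Our policy uses a single number computed from the state,

$$S[w]=L^{-1/2}\sum_iw(\tau,i/L)\,(r_i-1),\qquad w=j/\sigma^2(\lambda).\tag{7}$$

After every hop and at integer times, it draws $a=\pm1$ with mean

$$\langle a\rangle=\frac{g(\tau,S[w])}{2\theta L^{3/2}},\qquad g(\tau,S)=\sqrt{\frac{\pi(s^2+\delta^2)}2}\;\operatorname{erf}\Big(\frac S{\sqrt2\,\delta}\Big),\tag{8}$$

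where $\delta^2=\min\{1,(\kappa^2-\kappa_c^2)/\pi\}$. If $\kappa>\kappa_c$, then $|\langle a\rangle|<1$ for large $L$.

***Shape control at vanishing forces.*** Our main result is a sharp threshold.

**Theorem 1.** *Let $u$ be a target trajectory. If $\kappa>\kappa_c[u]$, the policy (8) realizes $u$. If $\kappa<\kappa_c[u]$, no sequence of policies realizes $u$. In particular, every target trajectory can be realized with any fixed $F\ne0$.*

The exponent has a simple heuristic explanation. In local equilibrium the rates $r_i$ have mean $1$ and variance $\sigma^2$ per site, so $S[w]$ is Gaussian. It is positive when particles happen to be more mobile where mass should move to the right. Pushing in the direction of its sign correlates the action with each $r_i$ at order $L^{-1/2}$. This is the rectification mechanism of Ref. [3], and a related Gaussian estimate appears in Ref. [1]. The resulting current is of order $\theta L^{-1/2}$, with a profile $\sigma^2w$ that the agent can choose. It only has to compete with a capillary current of order $L^{-2}$.

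The difficulty is that an arbitrary policy reacts to these same fluctuations and could distort them. The proofs, which exclude this, are in the Supplemental Material (SM).

We next consider the objective of Refs. [1,2], the first passage time to a target.

**Theorem 2.** *Start from equilibrium. Let $\bar u\neq0$ be a smooth shape with zero mean, and let $0<\rho<\|\bar u\|_{-1}$. Let $\hat t$ be the first time at which $\|u^L-\bar u\|_1\le\rho$. There are $c,C>0$, depending only on $K,\bar u,\rho$, with the following properties.*

*(a) If the actions are chosen independently of the edge, then $\mathbb P(\hat t\le e^{cL})\to0$.*

*(b) If $\kappa<\infty$, then $\limsup\mathbb P(\hat t\le\tau L^4)\le C\kappa\tau$ for all policies and all $\tau>0$.*

*(c) If $\kappa>C(1+1/\tau)$, some policy achieves $\mathbb P(\hat t\le\tau L^4)\to1$.*

For large finite $\kappa$, the optimal median time is therefore of order $L^4/\kappa\simeq L^{5/2}k_BT/|F|d$.

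As an example, holding the shape $u=\alpha\sin2\pi x$ costs $\kappa_c\simeq2\pi^{7/2}\alpha\sqrt{\tanh(K/2)}$ for small $\alpha$. Take the electromigration value $Fd/J=10^{-4}$ quoted in Ref. [1], with $J=4k_BT$ and $L=500$. The formula gives an amplitude of about twenty atomic rows. This figure is only indicative, since we do not bound finite-size corrections.

***Learning at the working temperature.*** The policy (8) depends on the physical parameters. They can be learned without cooling or resetting the system.

**Theorem 3.** *Consider an agent that is given $L$, $u$ and the form of Eq. (1), but not $\nu$, $J/k_BT$, $|F|d/k_BT$ or the sign of $F$. There is an algorithm with which it realizes $u$ in a single run, learning included, whenever $\kappa>\kappa_c[u]$.*

By Theorem 1, an agent that knows the parameters has the same threshold. One can also evaluate the efficiency $\eta$ of Ref. [2], the learned reduction of the passage time divided by the optimal reduction. Use medians of $\hat t$ and any fixed $F\ne0$. Theorems 2 and 3 then give $\eta\ge1-L^4e^{-cL}$ for large $L$.

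This is consistent with the law $\eta\propto Fd/k_BT$ of Ref. [2], which concerns a fixed size and limited learning resources. Detecting the bias takes of order $\theta^{-2}$ hops, which is $L^3$ at threshold. A macroscopic change of shape takes of order $L^5$ hops, so there is ample time to learn.

***Discussion.*** For a long edge, the parameter that decides whether control and learning succeed is $L^{3/2}Fd/k_BT$. Fluctuations are what makes control possible: the cost (6) is largest where their variance $\sigma^2$ is smallest. Observations may also be rare. At fixed $F$, Eq. (8) can be implemented by inspecting the edge at a random fraction $O(L^{-3/2})$ of the decisions and tossing a fair coin otherwise.

Our targets are macroscopic shapes rather than single configurations, and our learner uses the form of the rates. We do not treat the equality $\kappa=\kappa_c$, delayed observations, or closed clusters with overhangs. The heuristic balance of currents suggests the same exponent for compact closed clusters, but this remains to be proved.

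---

# Supplemental Material

We combine entropy production [9], a decomposition in the spirit of Varadhan's [10], an $H^{-1}$ estimate as in Ref. [7], and Stein's method [11]. The required versions of these tools are proved below.

## I. Entropy estimate for arbitrary policies

We study processes with rates $r_i(1\pm b_t)$, where $b$ is predictable and $\beta=2L^{3/2}b$ is bounded uniformly in $L$.

The policy (8) is of this type. The total rate does not depend on $a=\pm1$, so $b=\theta\langle a\rangle$ given the past of the edge. If $\kappa<\infty$, every policy is of this type, with $|\beta|\le\kappa+o(1)$, once the clock is slowed by the factor $\cosh(Fd/2k_BT)$ while $a=0$. This shifts $\tau$ by $O(L^{-3})$ and affects none of the statements.

Write $\operatorname{av}=L^{-1}\sum_i$ and $\|y\|^2=\operatorname{av}y_i^2$. Smooth functions are sampled at $i/L$; for example $\lambda_i=\lambda(\tau,i/L)$. The target heights are $\bar h_i=L^2\int_{i/L}^{(i+1)/L}u\,dx$, with slopes $\bar z_i=m(\lambda_i)+O(1/L)$. For any $h\in\mathbb Z^L$, define $y$ and $\tilde y$ by

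$$y_i-y_{i-1}=L^{-2}(h_i-\bar h_i-\operatorname{av}h),\qquad\operatorname{av}y=0,\qquad\tilde y_i=(y_i+y_{i-1})/2.$$

Linear interpolation shows that $\|u^L-u\|_{-1}$ lies between $\|y\|/\sqrt3$ and $\|y\|$, up to $O(L^{-2})$. The initial states satisfy $\|y\|\to0$ and $\sum|z_i|\le2\sum|h_i|\le CL^2$.

Let $\zeta\le\tau_f$ be any stopping time, in macroscopic units, before which $\|y\|\le1$. Set

$$[\![G]\!]=\mathbb E\int_0^\zeta G\,d\tau,\qquad\mathcal V=1+[\![\operatorname{av}|z_i|]\!].$$

Constants may depend on $K$, $u$ and the bound on $\beta$. All errors are uniform in $b$ and $\zeta$.

Before $\zeta$ we have $|y_i|\le\sqrt L$. Also $z_i-\bar z_i=L^2(y_{i+1}-2y_i+y_{i-1})$ and $\operatorname{av}(h_i-\bar h_i)^2=-L^2\operatorname{av}y_i(z_i-\bar z_i)$. Hence

$$[\![\operatorname{av}z_i^2+\operatorname{av}(h_i-\bar h_i)^2]\!]\le CL^{5/2}\mathcal V.\tag{S1}$$

Let $h-e_i$ be $h$ with one particle removed from column $i$. Define $R_iG(h)=r_i(h)G(h-e_i)$ and $\partial_iG(h)=G(h-e_i)-G(h)$. Then $|\partial_iy_k|\le L^{-2}$, and

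$$Y\,R_iG=R_i(YG)-(\partial_iY)\,R_iG.\tag{S2}$$

**Lemma 1.** *Let $G_{i,k}(\tau,h)$, $|k|\le n$, satisfy $\sum_kG_{i,k}=0$. Assume that $|G_{i,k}(h-e_{i'})|\le M_i(h)$ before $\zeta$, for all $k,i'$. Then*

$$\Big|\Big[\!\!\Big[\operatorname{av}\sum_kR_{i+k}G_{i,k}\Big]\!\!\Big]\Big|\le Cn^2L^{-3/2}\,[\![\operatorname{av}M_i^2]\!]^{1/2}.$$

*Proof.* Extend the formula for $\mu$ to states $h'$ with $\sum h'_i=-1$. Then $(\mu r_i)(h'+e_i)=\mu(h')$, and so $\sum_{h'}\mu(h')\le e^{2K}$. Put

$$p_t(h)=\mathbb P(h(t)=h,\ t<L^4\zeta),\qquad f=p_t/\mu+e^{-L},\qquad H=\sum_h\mu f\log(e^Lf).$$

Then $H\ge0$ and $H(0)\le CL^2$.

The function $p_t$ obeys the forward equation with $b$ replaced by its conditional mean, plus a loss term due to stopping. The loss can only decrease $H$, because $f\log(e^Lf)$ increases for $f\ge e^{-L}$. All sums converge absolutely, since $\log(e^Lf)\le CL+K\sum|z_i|$ and the number of hops is dominated by a Poisson variable.

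Let $f_1,f_2$ be the values of $f$ at $h'+e_i$ and $h'+e_{i+1}$. Put $q=|\log(f_1/f_2)|$ and $b_*=\sup|b|$. The contribution of this pair of states to $dH/dt$ is at most

$$\mu(h')(f_1+f_2)\,q\,[b_*-\tanh(q/2)]\le\mu(h')\big[-2(\sqrt{f_1}-\sqrt{f_2})^2+Cb_*^2(f_1+f_2)\big].$$

We used $q[b_*-\frac12\tanh(q/2)]\le Cb_*^2$ and $(f_1-f_2)\log(f_1/f_2)\ge4(\sqrt{f_1}-\sqrt{f_2})^2$. Let $D_i=\sum_{h'}\mu(h')(\sqrt{f_1}-\sqrt{f_2})^2$. Integration gives

$$\int_0^{\tau_f}\sum_iD_i\,d\tau\le L^{-4}H(0)+Cb_*^2L\le CL^{-2}.$$

The same bound holds with $f=p_t/\mu$, since each square root changes by at most $e^{-L/2}$. For this choice of $f$, Cauchy–Schwarz gives

$$\Big|\sum_hp_t\,(R_i-R_{i+1})G\Big|=\Big|\sum_{h'}\mu\,G\,(f_1-f_2)\Big|\le\Big(2D_i\sum_hp_t\,(R_i+R_{i+1})G^2\Big)^{1/2}.$$

Finally, $\sum_kR_{i+k}G_{i,k}=\sum_{k<n}(R_{i+k}-R_{i+k+1})\sum_{k'\le k}G_{i,k'}$. Apply the last inequality for each $k$, followed by Cauchy–Schwarz in $i$ and $\tau$. ∎

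## II. Decomposition of the hopping rate

Let $A(z)=e^{K(|z|-|z-1|)}$ and $B(z)=e^{K(|z|-|z+1|)}$. Both take the values $e^{\pm K}$, and $r_i=A(z_{i-1})B(z_i)$. On local functions of the slopes, define

$$T_iG=B(z_i)\,G|_{z_i\to z_i+1},\qquad T_i^{-1}G=A(z_i)\,G|_{z_i\to z_i-1}.$$

These operators commute and have norm at most $e^K$ for the supremum norm. Moreover $R_i=T_iT_{i-1}^{-1}$. Set

$$\ell=\lceil\log^3L\rceil,\qquad U_i=\frac1\ell\sum_{k=0}^{\ell-1}T_{i+k},\qquad\hat\lambda_i=-\log(U_i1)\in[-K,K].$$

Changing one slope changes $\hat\lambda_i$ by $O(1/\ell)$.

**Lemma 2.** *There are local functions $\Lambda_i$ and $c_{i,k}$, $0\le k\le\ell+1$, which are translates of $\Lambda_0$ and $c_{0,k}$, such that $\sum_kc_{i,k}=0$ and, uniformly in the state,*

$$r_i-1=\Lambda_i-\Lambda_{i+1}+\sum_kR_{i+k}c_{i,k}+O(L^{-9}),\qquad\Lambda_i=\hat\lambda_i+O(1/\ell).\tag{S3}$$

*Up to errors whose supremum norms sum to $O(1/\ell)$,*

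$$R_ic_{i,0}=r_i,\qquad R_{i+k}c_{i,k}=-\ell^{-1}e^{\hat\lambda_i}B(z_{i+k})\quad(k\ge1).\tag{S4}$$

*In particular, $\sum_k\sup|c_{i,k}|$ is bounded by a constant depending only on $K$.*

*Proof.* We first define analytic functions of the $U_i$. Let $\varrho=1-e^{-2K}$ and $X=1-e^{-K}U_0$. We claim that

$$|X^n1-(X1)^n|\le C\varrho^nn^2/\ell\qquad(n\le\sqrt\ell).\tag{S5}$$

Indeed, $X^n1$ is the mean of $\prod_{p=1}^n(1-e^{-K}T_{k_p})\,1$ over independent uniform sites $k_p$ of the block. This product factorizes over distinct sites. A site drawn once gives a factor in $[0,\varrho]$, and a site drawn $n'$ times gives a factor of modulus at most $2^{n'}$. If $q$ draws repeat an earlier one, the product is therefore at most $\varrho^n(2/\varrho)^{2q}$ in modulus. This event has probability at most $(n^2/\ell)^q/q!$. The terms with $q=0$ coincide with those of $(X1)^n$, and summing over $q\ge1$ proves (S5).

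Let $\Phi(t_0,t_1,t_2)$ be a fixed function, analytic on a polydisc

$$|1-e^{-K}t_0|\le\varrho',\qquad|t_1-t_0|\le\epsilon,\qquad|t_2-t_0|\le\epsilon,$$

with $\varrho<\varrho'<1$ and $\epsilon>0$. Take its Taylor polynomial of total degree $\lfloor\sqrt\ell\rfloor$ at $(e^K,e^K,e^K)$, substitute $U_0,U_1,U_2$, and apply the result to $1$. Call this function $\{\Phi\}$.

The operators $U_1-U_0$ and $U_2-U_0$ have norm $O(1/\ell)$. By (S5) and Cauchy's estimates, the part of degree $n$ in $\{\Phi\}$ is $O((\varrho/\varrho')^n)$. The same bounds give, for every fixed polynomial $P$,

$$\{\Phi\}=\Phi(e^{-\hat\lambda_0},e^{-\hat\lambda_0},e^{-\hat\lambda_0})+O(1/\ell),\qquad\{P\Phi\}=P(U_0,U_1,U_2)\{\Phi\}+O(e^{-c\sqrt\ell}).\tag{S6}$$

In the second relation, only terms of degree within $\deg P$ of the cutoff differ. Note that $e^{-c\sqrt\ell}=O(L^{-9})$.

Now let $W(t)=(t-1)/\log t$ and $\Phi(t_0,t_1)=-W(t_1/t_0)\log t_0$. Then

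$$\frac{t_1-t_0}{t_0}=\Phi(t_0,t_1)-\Phi(t_1,t_2)-(t_0t_2-t_1^2)\Psi,\qquad\Psi=\frac{W(t_2/t_1)-W(t_1/t_0)}{t_0t_2-t_1^2}\log t_1.\tag{S7}$$

These functions are analytic on such a polydisc, because $\Psi$ is a divided difference of $W$ times $\log t_1/(t_0t_1)$. Set $\Lambda_0=\{\Phi(t_0,t_1)\}$. Its translate is $\Lambda_1=\{\Phi(t_1,t_2)\}$.

From $T_k=R_kT_{k-1}$ we obtain two exact identities:

$$(R_0-1)U_0=U_1-U_0+\frac1\ell\sum_{k=1}^\ell(R_0-R_k)T_{k-1},\tag{S8}$$

$$U_0U_2-U_1^2=\frac1{\ell^2}\sum_{k=1}^\ell\big[(R_{\ell+1}-R_k)T_\ell-(R_1-R_k)T_0\big]T_{k-1}.\tag{S9}$$

Apply (S8) to $\{1/t_0\}$, and use (S6) and (S7):

$$r_0-1=\Lambda_0-\Lambda_1+\frac1\ell\sum_{k=1}^\ell(R_0-R_k)T_{k-1}\{1/t_0\}-(U_0U_2-U_1^2)\{\Psi\}+O(L^{-9}).$$

Insert (S9), and let $c_{0,k}$ be the function on which $R_k$ acts. These functions sum to zero. The terms coming from (S9) have total norm $O(1/\ell)$. The remaining terms give (S4), since $\{1/t_0\}=e^{\hat\lambda_0}+O(1/\ell)$. ∎

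## III. Local equilibrium

**Lemma 3.** *Let $f$ be a fixed function of finitely many slopes, with translates $f_i$. Let $P$ be a fixed Laurent polynomial in the $T_n$. Let $\varphi(\tau,x,\cdot)$ be uniformly bounded and Lipschitz on $[-K,K]$. Assume one of the following:*

*(a) $|f|\le C(1+|z_0|)$ and $Y_i=1$;*

*(b) $f$ is bounded, and $|Y_i|+\sqrt L\max_n|\partial_nY_i|\le M_i$ with $\|M\|\le C$ before $\zeta$.*

*Then, uniformly in $0\le k\le\ell+1$,*

$$\big[\!\big[\operatorname{av}Y_i\,\varphi(\tau,i/L,\hat\lambda_i)\,\big((Pf)_{i+k}-P(e^{-\hat\lambda_i})f_{i+k}\big)\big]\!\big]=o(\mathcal V),$$

*where $P(t)$ means that every $T_n$ is replaced by $t$.*

*Proof.* Let $G_i$ depend on the slopes within distance $2\ell+1$ of $i$, and obey the same type of bound as $f_{i+k}$. We first show that

$$[\![\operatorname{av}Y_i(R_{i+n}-1)G_i]\!]=O(\mathcal V/\ell^2)\qquad(|n|\le2\ell).\tag{S10}$$

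Let $U'$ be the average of the $T$'s over the $\ell^2$ sites starting at $i+3\ell$. The function $G_i$ does not involve these sites, so $U'(G_i/U'1)=G_i\,(1+O(\ell^{-2}))$. Identity (S8) holds for this block with $R_{i+n}$ in place of $R_0$. Apply it to $G_i/U'1$.

The difference of block averages has norm $O(\ell^{-2})$. In the remaining sum, move $Y_i$ through the $R$'s by (S2), at a cost $O(L^{-1/2})$. Lemma 1 and (S1) bound the result by $C\ell^4L^{-1/4}\mathcal V^{1/2}$. This proves (S10).

Since $T_n-T_{n-1}=(R_n-1)T_{n-1}$, telescoping (S10) gives

$$[\![\operatorname{av}Y_i(T_{i+n}-U_i)G_i]\!]=O(\mathcal V/\ell).$$

Take $G_i=\varphi(\hat\lambda_i)f_{i+k}$. Each $T$ changes $\varphi(\hat\lambda_i)$ by $O(1/\ell)$, and all but a bounded number of the $T$'s in $U_i$ act on $f_{i+k}$ by multiplication. This proves the lemma when $P$ is a single $T$. For $T^{-1}$, replace $f$ by $T^{-1}f$ and $\varphi$ by $e^{\hat\lambda}\varphi$. The general case follows by induction on monomials. ∎

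Let $\langle\cdot\rangle_\lambda$ denote the mean over independent slopes with weights $e^{-K|z|+\lambda z}$. Then $\langle T_nf\rangle_\lambda=e^{-\lambda}\langle f\rangle_\lambda$ and $\langle z\rangle_\lambda=m(\lambda)$.

Call $f$ *simple* if it is a polynomial in finitely many indicators $\mathbb 1\{z_i<n\}$. Every simple function has the form $P1$. This follows from $T1=B$, $T^{-1}1=A$ and

$$T\,\mathbb 1\{z<-n\}=e^K\mathbb 1\{z<-n-1\},\qquad T^{-1}\mathbb 1\{z>n\}=e^K\mathbb 1\{z>n+1\}\qquad(n\ge0).$$

Lemma 3 thus allows us to replace a simple function by its mean $\langle f\rangle_{\hat\lambda_i}=P(e^{-\hat\lambda_i})$, extended by continuity to $\hat\lambda_i=\pm K$.

**Lemma 4.** *Let $\mathcal D=[\![\operatorname{av}(\hat\lambda_i-\lambda_i)(z_i-m(\lambda_i))]\!]$ and $\mathcal E=[\![\|\hat\lambda-\lambda\|^2]\!]$. Then*

$$\mathcal D\ge c\mathcal V-C-o(\mathcal V),\qquad\mathcal D\ge c\mathcal E-o(\mathcal V).$$

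*Proof.* Drop the index $i$. Put $\Pi=(\hat\lambda-\lambda)(z-m(\lambda))$, $\Delta=\cosh K-\cosh\hat\lambda$, and

$$N_1=B(z)(z+1)-e^{-\hat\lambda}z,\qquad N_2=\Delta\,z-\sinh\hat\lambda.$$

By Lemma 3(a), subtracting $\varphi N_1$ or $\varphi N_2$ from $\Pi$ changes $\mathcal D$ by $o(\mathcal V)$. For $N_2$ this uses the identity $(T+T^{-1}-2\cosh K)z=(T-T^{-1})1$.

The function $\Gamma=(\hat\lambda-\lambda)/(e^{-\lambda}-e^{-\hat\lambda})$ is smooth, with values in $[e^{-K},e^K]$. Since $\lambda$ stays in a compact subset of $(-K,K)$,

$$\Pi-\Gamma N_1=\Gamma\big[(e^{-\lambda}-B(z))z-B(z)\big]-(\hat\lambda-\lambda)m(\lambda)\ge c_1|z|-C_1.$$

This gives the first bound.

Next choose $M$ with $M\sinh(K/2)\ge C_1+1$. Where $|\hat\lambda|\ge K/2$ and $M\Delta\le c_1$, we have

$$\Pi-\Gamma N_1-M\operatorname{sign}(\hat\lambda)N_2\ge1.$$

Where $\Delta$ is bounded away from zero, we have

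$$\Pi-(\hat\lambda-\lambda)N_2/\Delta=(\hat\lambda-\lambda)(m(\hat\lambda)-m(\lambda))\ge c(\hat\lambda-\lambda)^2.$$

A Lipschitz partition of unity in $\hat\lambda$ combines these into the second bound. ∎

## IV. Fluctuations under feedback

Below, $v$ is a smooth function of $(\tau,x)$, and $\omega$ is either a smooth function or $\tilde y$. The factor $\Theta$ is either $1$ or $\operatorname{av}j_i\tilde y_i$. Primes denote derivatives in $S$.

**Lemma 5.** *For every $\epsilon>0$, with $C_K$ depending only on $K$,*

$$[\![\,|S[\omega]|\,]\!]\le\epsilon\tau_f+C_K\epsilon^{-1}[\![\|\omega\|^2]\!]+o(\mathcal V).\tag{S11}$$

*If $\psi(\tau,S)$, $\psi'$ and $\psi''$ are bounded, then*

$$[\![\Theta\,\psi(S[v])\,S[\omega]]\!]=[\![\Theta\,\psi'(S[v])\operatorname{av}\sigma^2(\hat\lambda_i)v_i\omega_i]\!]+o(\mathcal V).\tag{S12}$$

*Proof.* Let $Y$ be bounded, and insert (S3) into $YS[\omega]$. After summation by parts, the $\Lambda$ terms are at most

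$$CL^{-1/2}\sum_i|\omega_i-\omega_{i-1}|\le CL^{-1/2}(1+\operatorname{av}|z_i|).$$

In the other terms, move $\omega_iY$ through $R_{i+k}$ by (S2). Lemma 1 bounds the moved terms by $C\ell^2/L$. What remains is

$$[\![YS[\omega]]\!]=-\Big[\!\!\Big[\operatorname{av}\omega_i\sum_k\sqrt L\,(\partial_{i+k}Y)\,R_{i+k}c_{i,k}\Big]\!\!\Big]+o(\mathcal V).\tag{S13}$$

First take $Y=\tanh(S[\omega]/\epsilon)$. Then

$$\sqrt L\,|\partial_nY|\le C_K\epsilon^{-1}(|\omega_{n-1}|+|\omega_n|+|\omega_{n+1}|+L^{-1}).$$

Cauchy–Schwarz and $|S|\le S\tanh(S/\epsilon)+\epsilon$ give (S11).

Next take $Y=\Theta\psi(S[v])$, and put $\xi_n=\sum_{|p-n|\le1}\partial_nr_p$. Taylor's formula gives

$$\sqrt L\,\partial_{i+k}Y=\Theta\,\psi'(S[v])\,v_i\,\xi_{i+k}+O(L^{-1/2}).$$

By (S4) and Lemma 3(b), it suffices to show that the simple functions $\xi_0r_0$ and $\xi_0B(z_0)$ have means $-\sigma^2(\lambda)$ and $0$.

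Since $\langle R_0G\rangle_\lambda=\langle G\rangle_\lambda$, identity (S2) yields

$$\langle\xi_0R_0G\rangle_\lambda=\sum_p\operatorname{Cov}_\lambda(r_p,\,G-R_0G).$$

For $G=B(z_{-1})$ we have $R_0G=B(z_0)$, and the sum vanishes by translation invariance. For $G=1$ the sum is the negative of

$$\sum_p\operatorname{Cov}_\lambda(r_p,r_0)=\langle A^2\rangle\langle B^2\rangle+2\langle AB\rangle-3.$$

Here $\langle A\rangle=e^\lambda$ and $\langle B\rangle=e^{-\lambda}$. Both $A$ and $B$ satisfy $t^2=2t\cosh K-1$, and $AB=1+e^{-K}(A+B-2\cosh K)$. Substitution gives the value $\sigma^2(\lambda)$ of Eq. (4). ∎

Let $s_v^2=\int\sigma^2(\lambda)v^2dx$, and let $\mathcal N$ be a standard Gaussian variable. If $f(\tau,S)$ has bounded derivatives $f',f'',f'''$, then

$$\big|[\![\Theta\,(f(S[v])-\mathbb Ef(s_v\mathcal N))]\!]\big|\le C\,\mathcal E^{1/2}[\![\Theta^2]\!]^{1/2}+o(\mathcal V).\tag{S14}$$

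To see this, set $\psi(S)=-\int_0^1\mathbb Ef'(tS+\sqrt{1-t^2}\,s_v\mathcal N)\,dt$. This function solves Stein's equation $s_v^2\psi'-S\psi=f-\mathbb Ef(s_v\mathcal N)$, also when $s_v=0$. Apply (S12) with $\omega=v$, and use the fact that $\sigma^2$ is Lipschitz.

## V. Proof of Theorem 1

***Evolution of the distance to the target.*** A hop across the bond $(i,i+1)$ changes $y_i$ by $\mp L^{-2}$, before the mean is subtracted. By Eq. (5), the drift of $y_i$ in the time $\tau$ is, up to a term independent of $i$,

$$-L^2\big[r_i-r_{i+1}+b(r_i+r_{i+1})\big]+(\partial_x^2\lambda+j)(\tau,(i+1)/L).\tag{S15}$$

Sum by parts and add the quadratic variation. The drift of $\frac12\|y\|^2$ is then

$$-\operatorname{av}(h_i-\bar h_i)(r_i-1)+\operatorname{av}r_i+\operatorname{av}\lambda_i(z_i-\bar z_i)+\operatorname{av}j_i\tilde y_i-\beta S[\tilde y]+O(1/L).$$

Insert (S3) in the first term, and move $h_i-\bar h_i$ through $R_{i+k}$. By Lemma 1 and (S1), the moved terms are $O(\ell^2L^{-1/4}\mathcal V^{1/2})$. The correction in (S2) occurs only for $k=0$, and equals $R_ic_{i,0}=r_i+O(1/\ell)$. Therefore

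$$[\![\operatorname{av}(h_i-\bar h_i)(r_i-1)]\!]=[\![\operatorname{av}\hat\lambda_i(z_i-\bar z_i)+\operatorname{av}r_i]\!]+o(\mathcal V).$$

The terms $\operatorname{av}r_i$ cancel, and Dynkin's formula gives

$$\tfrac12\mathbb E\|y(\zeta)\|^2+\mathcal D=[\![\operatorname{av}j_i\tilde y_i-\beta S[\tilde y]]\!]+o(\mathcal V).$$

By (S11), the right side is at most $C+o(\mathcal V)$. The first bound of Lemma 4 then gives $\mathcal V\le C$, so every $o(\mathcal V)$ above is $o(1)$. The second bound gives

$$\tfrac12\mathbb E\|y(\zeta)\|^2+c\,\mathcal E\le[\![\operatorname{av}j_i\tilde y_i-\beta S[\tilde y]]\!]+o(1).\tag{S16}$$

Write $\mathcal Q=[\![\|y\|^2]\!]$. For $0<\epsilon\le1$, let $\zeta_\epsilon$ be the first time at which $\|y\|\ge\epsilon$.

***Above threshold.*** We use only that $\beta$ is bounded and that

$$\beta=g(\tau,S[w])+o(1)\quad\text{uniformly for }\tau\ge C/L.\tag{S17}$$

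The policy (8) satisfies this. By (S11) and $|S[\tilde y]|\le C\sqrt L$, we may replace $\beta$ by $g$ in (S16).

Set $\Theta=\operatorname{av}j_i\tilde y_i$. Equation (S12) and $\sigma^2(\lambda)w=j$ give

$$[\![g(S[w])S[\tilde y]]\!]=[\![g'(S[w])\,\Theta]\!]+O(\sqrt{\mathcal{EQ}})+o(1).$$

We have $s_w=s$, and a Gaussian integral shows that $\mathbb Eg'(s\mathcal N)=1$. By (S14) with $f=g'$, the right side of (S16) is therefore at most $C\sqrt{\mathcal{EQ}}+o(1)$. Absorbing $\mathcal E$ on the left gives $\mathbb E\|y(\zeta)\|^2\le C\mathcal Q+o(1)$.

Take $\zeta=\zeta_\epsilon\wedge\tau$ and apply Gronwall's inequality in $\tau$. It follows that $\mathbb P(\zeta_\epsilon\le\tau_f)\to0$, which controls the first term of (3).

For the second term, mollification gives $\|f\|_1\le\epsilon\,\mathrm{TV}(f)+C\epsilon^{-1}\|f\|_{-1}$, where TV is the total variation. Since $\mathrm{TV}(u^L)=\operatorname{av}|z_i|$ and $\mathcal V\le C$, this term also tends to zero in probability.

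***Below threshold.*** Suppose that $\kappa<\infty$ and that some policies realize $u$. Take $\zeta=\zeta_1\wedge\tau_f$. Then $\mathbb P(\zeta=\tau_f)\to1$ and $\mathcal Q\to0$. Equations (S11) and (S16) give $\mathcal E\to0$.

The minimality of $j$ means that $\int w\,dx=0$. Let $v=\chi(\tau)w$, where $\chi\ge0$ is smooth and supported in $(0,\tau_f)$. Since $v$ is smooth and periodic, $\operatorname{av}v_i=O(L^{-9})$. Dynkin's formula for $\operatorname{av}v_iy_i$, together with (S15), gives

$$[\![-\operatorname{av}L^2(v_i-v_{i-1})(r_i-1)+\operatorname{av}v_i(\partial_x^2\lambda+j)_i-\beta S[v]]\!]\to0.$$

The weights $L^2(v_i-v_{i-1})$ are $O(L)$. By Lemmas 1 and 2, the first term equals $-[\![\operatorname{av}\hat\lambda_i(\partial_x^2v)_i]\!]+o(1)$. Since $\mathcal E\to0$, it cancels the term containing $\partial_x^2\lambda$. Hence

$$\int\chi s^2d\tau=\lim\,[\![\beta S[v]]\!]\le\kappa\limsup\,[\![\,|S[v]|\,]\!]\le\kappa\sqrt{2/\pi}\int\chi s\,d\tau.$$

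The last step is (S14) with $\Theta=1$ and $f=\sqrt{S^2+\epsilon^2}$, followed by $\epsilon\to0$. As $\chi$ is arbitrary, $s(\tau)\le\kappa\sqrt{2/\pi}$ for all $\tau$. Thus $\kappa\ge\kappa_c[u]$. ∎

## VI. Proof of Theorem 2

Under $\mu$, the slopes are independent variables with weights $e^{-K|z|}$, conditioned on the pair $(\sum z_i,\ \sum iz_i\bmod L)$ being $(0,0)$. Their characteristic function is positive, so $(0,0)$ is the most likely value of this pair. Since $|\sum z_i|\le L$ with probability tending to one, the conditioning event has probability at least $c/L^2$. Chernoff's bound on partial sums then gives, for each $\epsilon>0$ and large $L$,

$$\mu(\max|h_i|\ge\epsilon L)\le e^{-c(\epsilon)L}.\tag{S18}$$

In particular $\|u^L(0)\|_1\to0$ in probability. We may therefore condition on the initial state and use Sec. V.

(a) The target set lies in the event (S18) with $\epsilon=\|\bar u\|_1-\rho$, which is positive because $\|\bar u\|_{-1}\le\|\bar u\|_1$. Without feedback the law remains $\mu$, so the flux into this event equals the flux out of it. Hence $\mathbb P(\hat t\le t)\le(1+CLt)e^{-c(\epsilon)L}$.

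(b) Take $u=0$, so that $j=0$, and $\tau_f=\tau$. Let $\epsilon=\min\{1,(\|\bar u\|_{-1}-\rho)/2\}$. Reaching the target requires $\|y\|\ge\epsilon$. With $\zeta=\zeta_\epsilon\wedge\tau$ we have $\mathcal Q\le\epsilon^2\tau$. Equations (S11) and (S16) give

$$\tfrac12\epsilon^2\,\mathbb P(\zeta_\epsilon\le\tau)\le(1+C_K)\,\kappa\,\epsilon\,\tau+o(1).$$

(c) The linear interpolation from $0$ to $\bar u$ over a duration $\tau$ has $\kappa_c\le C(1+1/\tau)$. Apply Theorem 1. The interpolation is within $\rho/2$ of $\bar u$ during a final interval of positive length, so (3) implies $\hat t\le\tau L^4$ with probability tending to one. ∎

## VII. Proof of Theorem 3

For the first $L^4$ hops, the agent draws independent fair actions $a=\pm1$. We add these actions to the filtration only at the end of this phase, so that $b=0$ during it. The total rate is at least $cL$. With probability tending to one, the phase therefore ends before $\tau=C/L$.

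The products of the action and the direction of the hop are independent signs with mean $\theta$. Their average $\hat\theta$ has error $O(L^{-2})$ in probability. Since $\kappa>0$, we have $|\theta|\ge cL^{-3/2}$, and so $\hat\theta/\theta\to1$.

For $n=1,3$, let $N_n$ count the hops of particles with $n$ bonds. Let $E_n$ be the integral, in physical time, of the number of columns with $n_i=n$. By the time-change representation of counting processes, $N_n$ is a unit Poisson process evaluated at $\gamma_nE_n$, where $\gamma_n=2e^{2K(2-n)}/t_0$.

A lowest column always has $n_i=3$, and a hop onto a highest column creates a particle with one bond. Each pair of consecutive hops thus contains a hop of a given type with conditional probability at least $c/L^2$. Hence $N_1,N_3\ge c'L^2$ with probability tending to one.

The law of the iterated logarithm now shows that $N_n/E_n$ estimates $\gamma_n$ with relative error $O(L^{-4/5})$. Since $\gamma_1/\gamma_3=e^{4K}$ and $\gamma_1\gamma_3=4/t_0^2$, the same accuracy holds for $K$ and $t_0$.

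The agent then follows (8) with these estimates. It uses $2L^{3/2}|\hat\theta|$ for $\kappa$, and caps its estimated time at $\tau_f$. The derivatives of $S[w]$ in $K$ and $\tau$ are $O(\sqrt L)$, so the estimated signal differs from the true one by $o(1)$, uniformly in the state. The estimates of $s$ and $\delta$ also converge.

Thus $\beta$ is bounded and (S17) holds, unless the first phase is too long or the estimates are inaccurate. For the analysis, switch to the exact policy (8) as soon as either failure occurs. This changes the law of the process by $o(1)$, and Sec. V shows that $u$ is realized. ∎
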